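# A Comparison Is Worth Less Than a Bit: Exact Score Inflation in (1+1) Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A loop that keeps whichever program scores higher on a fixed pool overstates the quality of its winner. For $T$ rounds, $N$ instances and payoff range $B$, Gallego (2026) placed the worst-case inflation between roughly $0.088\,B\sqrt{T/N}$ and $0.589\,B\sqrt{T/N}$, using an attack that needs a fixed comparator. We improve both bounds until they meet. The worst-case expected inflation is
$$(1+o(1))\,B\sqrt{T/(2\pi N)}\;\approx\;0.399\,B\sqrt{T/N},$$
and the strict $(1{+}1)$ loop attains it. This holds over all instance laws when payoffs lie on a grid with $q$ steps and $qT=N^{o(1)}$, and for arbitrary bounded payoffs when $T$ is at most a small multiple of $\log N$. We also find the exact coefficient as a function of the promotion rate. At every rate in $(0,1/2]$ it is strictly smaller than the coefficient obtained by counting feedback histories.

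## 1 Introduction

Automated program search commonly reuses one evaluation pool for every decision. Each decision tells the proposer something about that pool, so the winner's measured score drifts above its population score. The usual guarantee counts the possible feedback transcripts and takes a union bound. Gallego (2026) proves such a bound for the $(1{+}1)$ loop and matches its order, $\sqrt{T/N}$, with a fingerprinting attack. Sun et al. (2026) refine the count by the number of promotions. Can a proposer actually gain as much as the count allows?

In the regimes studied here, it cannot. A count treats each answer as an arbitrary bit, whereas **a score comparison cuts the space of empirical distributions along a hyperplane**. Under a Gaussian approximation the proposer's posterior therefore stays log-concave. One answer then raises the expected squared norm of the posterior mean by at most $2/\pi$, where counting charges $2\ln2$. The difficulty is to carry this over to real pools. A proposer can run a binary search until it knows some scores exactly, or target instances that occur only a few times. The Gaussian approximation fails in both cases.

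There are three contributions.

**(i) A certificate below the counting bound** (Theorem 1), valid for every instance law and stated in terms of the observed promotion rate.

**(ii) Matching attacks in the strict loop** (Theorem 2), where the comparator is always the current incumbent. With (i), they give the exact leading constant (Corollary 3).

**(iii) A transfer argument for exact comparisons** (Appendix B.5). It simulates a run on a discrete pool using Gaussian halfspace queries, an independent pool, and a short hint.

## 2 Setting: one pool, one comparison per round

**Pool and scores.** We use the model of Gallego (2026, Appendix B). Instances have law $P_0$. A candidate $c$ earns payoff $Y(c,\xi)\in[a,b]$ on instance $\xi$. Put $B=b-a$ and $\sigma=B/2$. For a pool $D=(\xi_1,\dots,\xi_N)\sim P_0^{\otimes N}$, define
$$J(c)=\mathbb E\,Y(c,\xi),\qquad \widehat J_D(c)=\frac1N\sum_{i\le N}Y(c,\xi_i).$$

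**Search loop.** A *comparison loop* has $T$ rounds. In round $t$ the proposer names candidates $c_t,c_t'$ and a real threshold. The harness answers whether $\widehat J_D(c_t)-\widehat J_D(c_t')$ exceeds the threshold, with either a strict or a weak inequality. All choices, including the output $\widehat c$, are functions of the earlier answers and of private randomness independent of $D$. We write
$$I=\widehat J_D(\widehat c)-J(\widehat c)$$
for the *inflation*, and $\widehat p$ for the fraction of positive answers.

In the *strict $(1{+}1)$ loop*, the proposer chooses a seed, $c_t'$ is the incumbent, and $c_t$ is promoted exactly when its score is strictly higher. The output is the last incumbent, and $\widehat p$ is the promotion rate.

**The inflation curve.** Let $Z$ be standard normal with density $\phi$, and define $z_p$ by $\mathbb P(Z>z_p)=p$. Set
$$\psi(p)=\frac{\phi(z_p)^2}{p(1-p)},\qquad \psi(0)=\psi(1)=0,\qquad \bar\psi(p)=\psi(\min\{p,\tfrac12\}).$$
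Let $h$ denote binary entropy in nats. Lemma B.1 shows that $\psi\le2/\pi$, and that $\psi<2h$ on $(0,1)$.

## 3 Results

### 3.1 Upper bound: the cost of a comparison

**Theorem 1 (Validity under comparison feedback).** *For every $\varepsilon>0$ there are $\gamma,C>0$, depending only on $\varepsilon$, such that*
$$\mathbb P\left[I>\sigma\sqrt{\frac{(\bar\psi(\widehat p)+\varepsilon)\,T}{N}}\right]\le Ce^{-\gamma T}$$
*for every instance law and every comparison loop, in each of the following regimes.*

*(a) **Short runs.** Payoffs are arbitrary and $2^T\le N^{1/64}$.*

*(b) **Graded payoffs.** Payoffs lie in $\{a+iB/q:i=0,\dots,q\}$ and $qT\le N^{\gamma}$. Pass/fail evaluation is the case $q=1$.*

*(c) **Noisy measurements.** Payoffs are arbitrary, $T\le N^{1/10}$, and each measured score difference carries fresh independent additive noise whose density is at most $N/(BT^6)$.*

*In regime (a) there is also an absolute constant $C_0$ such that*
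$$\mathbb E I\le\frac{\sigma}{\sqrt N}\left(\sqrt{2T/\pi}+C_0N^{-1/64}\right).$$

No regime restricts the number or the masses of the configurations. Any queried candidate can be designated as the output, so a union bound certifies all queried candidates at once.

### 3.2 Lower bound: the strict loop attains it

**Theorem 2 (Attacks against the incumbent).**

*(a) For all $T,N$ there is a strict $(1{+}1)$ loop on $2T$ equally likely configurations in which every candidate has payoffs in $\{a,b\}$ and population score $(a+b)/2$, and*
$$\mathbb EI\ge\sigma\left(\sqrt{\frac{2T}{\pi N}}-\frac TN\right),\qquad \mathbb P\left[I\le\mathbb EI-\frac{\sigma s}{\sqrt N}\right]\le e^{-s^2/2}\quad(s>0).$$

*(b) Fix $p\in(0,1/2]$ and $0<\varepsilon<\psi(p)$. For every large enough $T$, and then every large enough $N$, there are a law and a strict $(1{+}1)$ loop such that, with probability at least $1-\varepsilon$,*
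$$\widehat p\le p+\varepsilon\qquad\text{and}\qquad I\ge\sigma\sqrt{(\psi(p)-\varepsilon)T/N}.$$

By part (b), no continuous nondecreasing function that falls below $\bar\psi$ somewhere can replace it in Theorem 1.

**Corollary 3 (Exact inflation).** *Let $N\to\infty$. Suppose that either $2^T\le N^{1/64}$, or payoffs lie on a grid with $q$ steps and $qT=N^{o(1)}$. The supremum of $\mathbb EI$ over laws and strict $(1{+}1)$ loops is*
$$(1+o(1))\,B\sqrt{\frac{T}{2\pi N}}.$$
*The same holds for the supremum over all comparison loops.*

> **Worked example (three ways to charge a run).** The table gives the leading coefficient of $\sigma\sqrt{T/N}$ in the certified radius.
>
> | Promotion rate $p$ | Counting bits, $\sqrt{2\ln2}$ | Counting histories, $\sqrt{2h(p)}$ | Exact, $\sqrt{\psi(p)}$ |
> |---|---|---|---|
> | 0.5 | 1.177 | 1.177 | 0.798 |
> | 0.1 | 1.177 | 0.806 | 0.585 |
> | 0.01 | 1.177 | 0.335 | 0.268 |
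>
> In these units, the lower bound of Gallego (2026) is $0.177$.

## 4 Related work

*Transcript counting* and its information-theoretic variants go back to Dwork et al. (2015), Blum and Hardt (2015), and Russo and Zou (2016). Theorems B.3 and B.6 of Gallego (2026) are the bounds sharpened here. Our Theorem 2(a) uses the pairing of configurations from that paper, whose simulation reported the constant $0.56\approx1/\sqrt\pi$ for its own attack. That paper does not treat a drifting incumbent or show that this constant is optimal.

*Certified self-improvement* counts histories with a given number of promotions (Sun et al., 2026; Hamm and Zhang, 2026). Applied to the output's score with Hoeffding's inequality, this count gives the middle coefficient in the table. Sun et al. also prove a lower bound on the promotion thresholds of a class of testing rules, which is a different quantity from $I$. Gniewkowski et al. (2026) measure one-bit overfitting experimentally.

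*Leaderboard attacks* with richer feedback are studied by Hardt (2017), Feldman et al. (2019), Acharya and Suresh (2020), and Allouah and Duchi (2026). Theorem 2(b) borrows Hardt's device of offsetting a query against the incumbent. It also freezes coordinates, as the walk of Lovett and Meka (2015) does.

*One-bit estimation* is the classical source of the factor $2/\pi$; see Kipnis and Duchi (2022). Liu et al. (2026) bound the movement of a Gaussian mean under convex conditioning, with the entropic constant. Girish et al. (2023) analyze martingales of posterior means and reveal extra linear forms to control them, an idea we use in Proposition B.3. Lemma B.4 is a variant of the anti-concentration bounds of Halász (1977) and Ferber et al. (2022).

## 5 Conclusion and design guidance

The form of the feedback matters as well as its length. Within the regimes of Theorem 1, this gives three rules.

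**1. Charge a comparison $1/(\pi\ln2)\approx0.46$ bits.** To leading order, counting bits asks for a pool $2.18$ times larger than necessary.

**2. Report the promotion rate.** It determines the coefficient of the certificate and need not be fixed in advance.

**3. Do not treat comparison with the incumbent as a defense.** The strict loop permits the same leading-order inflation as comparisons between arbitrary pairs.

## A Limitations and further work

Theorem 2(a) attains the leading constant whenever $T=o(N)$, but we prove the matching upper bound only in the three regimes of Theorem 1. Whether it holds for all $T=o(N)$ is open. The counting bounds need no restriction on $T$.

The exponent $\gamma(\varepsilon)$ in regime (b) is very small. Our results identify the limiting constant and are not numerical certificates for small pools. Sharpness of the curve for $p<1/2$ is proved with real-valued payoffs. Per-instance feedback and nonlinear promotion tests are outside the model.

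## B Evaluation reuse under comparisons: the proofs

### B.1 Tools

Call a law on an affine subspace of $\mathbb R^d$ *strongly log-concave* if it has density $e^{-V}$ there with $V(x)-|x|^2/2$ convex. Point masses are included. The class contains the standard Gaussian. It is closed under conditioning on a convex set of positive probability and, almost surely, on the value of a linear form.

Besides the Hoeffding, Chernoff, McDiarmid and Prékopa–Leindler inequalities, we use the following results. In (T2) and (T3), $C$ is absolute.

**(T1)** (Brascamp and Lieb, 1976; Caffarelli, 2000.) If $X$ is strongly log-concave and $|e|\le1$, then $\langle e,X\rangle$ has the law of $\chi(Z)$ for some nondecreasing $1$-Lipschitz function $\chi$.

**(T2)** (Zaitsev, 1987, in coupling form via Strassen's theorem.) Let $S$ be a sum of independent vectors in $\mathbb R^d$, each almost surely within distance $\tau$ of its mean. For every $\lambda>0$, $S$ can be coupled to a Gaussian $W$ with the same mean and covariance so that
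$$\mathbb P(|S-W|>\lambda)\le Cd^{5/2}\exp\bigl(-\lambda/(Cd^{5/2}\tau)\bigr).$$

**(T3)** (Kolmogorov–Rogozin; Rogozin, 1961.) Suppose that a real random variable gives mass at most $1-\beta$ to every interval of length $1/2$. Then a sum of $N$ independent copies gives mass at most $C\lambda/\sqrt{N\beta}$ to every interval of length $\lambda\ge1$.

**(T4)** (Lovász and Simonovits, 1993.) If $X$ is real and log-concave, $r>0$ and $L\ge1$, then
$$\mathbb P(|X|>Lr)\le\mathbb P(|X|>r)^{(L+1)/2}.$$

**(T5)** (Goldstein, 2010.) Let $X_i$ be i.i.d. with mean $0$ and variance $s^2$. The Wasserstein-1 distance between $\sum_{i\le N}X_i/(s\sqrt N)$ and $Z$ is at most $\mathbb E|X_1|^3/(s^3\sqrt N)$.

### B.2 Upper bound for a Gaussian pool

For $p\in(0,1)$ and $z=z_p$, write
$$u=\frac{\phi(z)}p=\mathbb E[Z\mid Z>z],\qquad l=\frac{\phi(z)}{1-p}=-\mathbb E[Z\mid Z\le z].\tag{1}$$
Then $\psi(p)=pu^2+(1-p)l^2$.

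**Lemma B.1 (The curve).** *We have $u^2<2\ln(1/p)$ and $\psi(p)<2h(p)$. The function $\psi$ is continuous and concave on $[0,1]$, with maximum $\psi(1/2)=2/\pi$.*

*Proof.* Strict Jensen gives $e^{u^2}<\mathbb E[e^{uZ}\mid Z>z]\le e^{u^2/2}/p$. This is the first inequality. Together with its analogue for $l$, it gives the second, and hence continuity at the endpoints.

Put $r=u-z\ge0$ and $s=l+z\ge0$. From $dz/dp=-1/\phi(z)$ we get $(pu^2)'=2uz-u^2$ and $(pu^2)''=2(r^2-1)/p$. By symmetry, $((1-p)l^2)''=2(s^2-1)/(1-p)$. Since $u=(1-p)(r+s)$ and $l=p(r+s)$,
$$\tfrac12p(1-p)\psi''(p)=(1-p)r^2+ps^2-1=\frac{r(ur)+s(ls)}{r+s}-1.$$
This is nonpositive, because $1-ur=\operatorname{Var}(Z\mid Z>z)$ and $1-ls=\operatorname{Var}(Z\mid Z\le z)$. Finally, $\psi$ is symmetric about $1/2$. ∎

**Lemma B.2 (One observation).** *Let $X$ be strongly log-concave with mean $m$.*

*(i) For any event $A$ of probability $p>0$,*
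$$\mathbb E\bigl|\mathbb E[X\mid\mathbf 1_A]-m\bigr|^2\le\psi(p),\qquad \bigl|\mathbb E[X\mid A]-m\bigr|^2\le2\ln(1/p).$$
*In particular, $\mathbb P(\langle e,X-m\rangle>s)\le e^{-s^2/2}$ for $|e|\le1$ and $s>0$.*

*(ii) For any vector $e$, the increment $\Delta=\mathbb E[X\mid\langle e,X\rangle]-m$ satisfies $\mathbb Ee^{|\Delta|^2/8}\le4$. Hence $\mathbb E|\Delta|^2\le12$.*

*Proof.* (i) Assume $p<1$. Let $e$ be a unit vector and take $\chi$ from (T1). Among events of probability $p$, an upper tail maximizes the covariance with $\langle e,X\rangle$. Also, $x-\chi(x)$ is nondecreasing. Therefore
$$\operatorname{Cov}(\langle e,X\rangle,\mathbf 1_A)\le\operatorname{Cov}(\chi(Z),\mathbf 1_{Z>z_p})\le\operatorname{Cov}(Z,\mathbf 1_{Z>z_p})=\phi(z_p).$$
So $y=\mathbb E[(X-m)\mathbf 1_A]$ has norm at most $\phi(z_p)$. The two quantities in the statement equal $|y|^2/(p(1-p))$ and $|y|^2/p^2$, and both bounds follow using Lemma B.1. For the tail bound, apply the second one to the tail event.

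(ii) The claim is trivial if $\langle e,X\rangle$ is constant. Otherwise we may take $e$ to be a unit vector parallel to the supporting subspace. Let $\varrho$ be the density of $\langle e,X\rangle$, and let $m(s)=\mathbb E[X\mid\langle e,X\rangle=s]$. For any vector $w$, strong convexity gives
$$\sqrt{e^{-V(x)+\langle w,x\rangle}\,e^{-V(x')-\langle w,x'\rangle}}\le e^{-V(\frac{x+x'}2)-\frac{|x-x'|^2}8+\frac{\langle w,x-x'\rangle}2}\le e^{-V(\frac{x+x'}2)+\frac{|w|^2}2}.$$
Apply Prékopa–Leindler to the slices at $s$, $s'$ and their midpoint, and then Jensen on the first two slices. This yields
$$\sqrt{\varrho(s)\varrho(s')}\;e^{\langle w,\,m(s)-m(s')\rangle/2}\le e^{|w|^2/2}\varrho\bigl(\tfrac{s+s'}2\bigr).$$
Taking $w=0$ and integrating over $s$ shows that $\sqrt{\sup\varrho}\int\sqrt\varrho\le2$. Now take $w=(m(s)-m(s'))/2$. For independent $s,s'$ with density $\varrho$, we get
$$\mathbb Ee^{|m(s)-m(s')|^2/8}\le(\sup\varrho)\Bigl(\int\sqrt\varrho\Bigr)^2\le4.$$
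Jensen's inequality in $s'$ gives the first claim, and $8\ln4<12$ gives the second. ∎

A *Gaussian protocol* asks at most $T$ adaptive questions about a standard Gaussian vector $G$ of any finite dimension. Each question asks whether $G$ lies in a halfspace, which may be empty or the whole space. The protocol then outputs a vector $v$ with $|v|\le1$, determined by the answers. Let $Q$ be the number of positive answers.

**Proposition B.3 (Gaussian inflation).** *Every Gaussian protocol has $\mathbb E\langle v,G\rangle\le\sqrt{2T/\pi}$. For every $\varepsilon>0$ there are $\gamma_1,C_1>0$, depending only on $\varepsilon$, such that*
$$\mathbb P\Bigl[\langle v,G\rangle>\sqrt{(\bar\psi(Q/T)+\varepsilon)T}\Bigr]\le C_1e^{-\gamma_1T}.$$

*Proof.* *Expectation.* Every posterior is strongly log-concave. The posterior means form a martingale, and by Lemmas B.1 and B.2(i) each increment has expected squared norm at most $2/\pi$. The final mean $M$ thus has $\mathbb E|M|^2\le2T/\pi$. Moreover, $\mathbb E\langle v,G\rangle=\mathbb E\langle v,M\rangle\le\mathbb E|M|$.

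*Blocks.* Fix $p\in(0,1]$, $\eta>0$ and an integer $n\ge(37/\eta)^2$. Pad the protocol with questions whose answer is always negative, and divide it into $k=\lceil T/n\rceil$ blocks of $n$ questions.

We give the analysis some extra information, defined recursively. Let $\mathcal F_j$ be the information after block $j$, and put $M_j=\mathbb E[G\mid\mathcal F_j]$ and $d_j=M_j-M_{j-1}$, with $M_0=d_0=0$. At the start of block $j$, reveal $\langle d_{j-1},G\rangle$. All posteriors remain strongly log-concave. Write $d_j=d_j'+d_j''$, where $d'_j$ is the increment due to this revelation and $d''_j$ is the increment due to the $n$ answers.

Once $\langle d_i,G\rangle$ is known, all later increments are orthogonal to $d_i$. Hence
$$|M_k|^2=\sum_j|d_j|^2+2\sum_j\langle d_{j-1},d_j'\rangle\le\sum_jX_j,\qquad X_j=(1+n^{-1/2})|d_j|^2+n^{1/2}|d_j'|^2.$$

*Drift.* The function $\bar\psi$ is concave and nondecreasing, and it dominates $\psi$. So there is $\lambda\ge0$ such that $\psi(x)\le\bar\psi(p)+\lambda(x-p)$ on $[0,1]$. Let $Q_j$ count the positive answers in block $j$. Applying Lemma B.2(i) to each answer gives
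$$\mathbb E[|d_j''|^2\mid\mathcal F_{j-1}]\le n\bar\psi(p)+\lambda\,\mathbb E[Q_j-pn\mid\mathcal F_{j-1}],$$
and the left side is also at most $n$. Put $U_j=X_j-\lambda(Q_j-pn)$. By orthogonality of martingale increments and Lemma B.2(ii),
$$\mathbb E[U_j\mid\mathcal F_{j-1}]\le n\bar\psi(p)+12+\frac{n+12}{\sqrt n}+12\sqrt n\le n(\bar\psi(p)+\eta).$$

*Concentration.* Conditionally on $\mathcal F_{j-1}$, we have $\mathbb Ee^{|d_j'|^2/8}\le4$. We also have $\mathbb Ee^{|d_j''|^2/2}\le2^n$, by summing the second bound of Lemma B.2(i) over the $2^n$ answer strings. Thus $\mathbb E[e^{s_0|U_j|}\mid\mathcal F_{j-1}]\le C'$ for some $s_0,C'>0$ depending only on $n$ and $p$. A Taylor expansion gives, for small $s>0$,
$$\mathbb E[e^{sU_j}\mid\mathcal F_{j-1}]\le\exp\bigl(sn(\bar\psi(p)+\eta)+C''s^2\bigr).$$
It follows that $\sum_jU_j\le kn(\bar\psi(p)+2\eta)$, except with probability exponentially small in $T$.

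On the event $Q\le pT$ we have $|M_k|^2\le\sum_jU_j$. By Lemma B.2(i), $\langle v,G\rangle\le|M_k|+\eta\sqrt T$ except with probability $e^{-\eta^2T/2}$. Choose $\eta$ small and note that $kn\le T+n$. Since $\bar\psi$ is uniformly continuous, a union bound over a fine finite grid of values of $p$ finishes the proof. Bounded values of $T$ are absorbed into $C_1$. ∎

### B.3 From loops to trees

Condition on the proposer's private randomness. The loop becomes a binary tree of depth $T$. Write $S_D(f)=\sum_if(\xi_i)$ and $P_0f=\mathbb Ef(\xi)$. Each internal node compares $S_D(f)$ with a threshold $\theta$, where $f$ is a difference of payoffs. We may shift $f$ or multiply it by a positive constant, provided we adjust $\theta$.

Each leaf $\ell$ has a fraction $p_\ell$ of positive answers. It also has an output whose payoff, rescaled to $[-1,1]$, we call $g_\ell$. At the realized leaf,
$$R:=\frac{\sqrt N}{\sigma}I=\frac{S_D(g_\ell)-NP_0g_\ell}{\sqrt N}.$$
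Put $y_\ell=\sqrt{(\bar\psi(p_\ell)+\varepsilon)T}$. It is enough to prove the tail bound of Theorem 1 with $2\varepsilon$ in place of $\varepsilon$, and only for $T$ above a constant depending on $\varepsilon$. For such $T$, it suffices to show that
$$\mathbb P(R>y_\ell+5)\le Ce^{-\gamma T}.\tag{2}$$

### B.4 Short runs: proof of Theorem 1(a)

In this regime the tree is small enough to approximate all its nodes at once.

*Truncation.* Let $\alpha=N^{-3/4}$ and $\lambda=N^{1/16}$. Shift each node function $f$ to have median $0$. Let $s_f$ be the least $s\ge0$ with $P_0(|f|>s)\le\alpha$, and rescale $f$ so that $s_f\in\{0,1\}$. The set $H=\bigcup_f\{|f|>s_f\}$ has mass at most $2^T\alpha\le N^{-47/64}$. By Markov's inequality, at most $N^{1/3}$ pool entries lie in $H$, except with probability $N^{-3/64}$.

*Margins.* If $s_f=1$, then $P_0(|f|\ge1)\ge\alpha$. Since $f$ has median $0$, its law gives mass at most $1-\alpha/2$ to every interval of length $1/2$. By (T3), all such nodes satisfy $|S_D(f)-\theta|>\lambda$, except with probability
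$$O\bigl(2^T\lambda/\sqrt{N\alpha}\bigr)=O(N^{-3/64}).$$

*Coupling.* Condition on the positions and values of the entries in $H$. The other $N'$ entries are i.i.d. from $P'=P_0(\cdot\mid H^c)$. Off $H$, all node and leaf functions are bounded by $1$, and there are at most $2N^{1/64}$ of them. By (T2), their sums over the $N'$ entries are all within $\lambda$ of jointly Gaussian variables with the same means and covariances, except with probability $O(1/N)$.

Run the tree with these Gaussian sums, adding the known contribution of $H$ to each. At the leaf, output the centered Gaussian sum of $g_\ell$ divided by $\sqrt N$. This has the form $\langle v,G\rangle$ with $|v|\le1$, so we have defined a Gaussian protocol.

Outside the exceptional events, the protocol reaches the true leaf. Indeed, a node function with $s_f=0$ vanishes off $H$, and the other nodes have margin above $\lambda$. Since $|P'g_\ell-P_0g_\ell|\le2P_0(H)$,
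$$R\le\langle v,G\rangle+\frac{\lambda+2N^{1/3}+2NP_0(H)}{\sqrt N}\le\langle v,G\rangle+5N^{-1/6}.$$
The exceptional probability is $O(N^{-3/64})=O(2^{-3T})$, so Proposition B.3 gives (2).

For the expectation, note that $R$ and $\langle v,G\rangle$ have second moments at most $2^T$, by summing over leaves. By Cauchy–Schwarz, the exceptional events contribute $O(\sqrt{2^TN^{-3/64}})=O(N^{-1/64})$. This argument applies to every $T\ge1$ in the regime. ∎

### B.5 Graded payoffs: proof of Theorem 1(b)

The proposer now has enough rounds to learn some sums exactly. The next lemma limits how often it can do so for functions that are far from linearly dependent.

**Lemma B.4 (Joint anti-concentration).** *Let $f_1,\dots,f_\rho$ be integer-valued. Suppose that every nontrivial real linear combination of them differs from each constant with probability at least $\alpha$. Then for all $s_1,\dots,s_\rho$,*
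$$\mathbb P\bigl(S_D(f_i)=s_i\text{ for all }i\bigr)\le\Bigl(\frac{\rho}{N\alpha}\Bigr)^{\rho/2}.$$

*Proof.* Let $F=(f_1,\dots,f_\rho)$ and $U=F(\xi)-F(\xi')$ for independent $\xi,\xi'$. By hypothesis, $U$ avoids any given proper subspace with probability at least $\alpha$. Draw $U_1,\dots,U_\rho$ in turn, each from the law of $U$ conditioned to avoid the span of its predecessors. The law of each $U_i$ is then at most $1/\alpha$ times the law of $U$.

Put $\lambda=N\alpha/\rho$. For $x\in[0,1]^\rho$ we have $|\mathbb Ee^{2\pi \mathrm i\langle x,F\rangle}|^2=1-2\,\mathbb E\sin^2(\pi\langle x,U\rangle)$. Using the domination above and Jensen's inequality,
$$\bigl|\mathbb Ee^{2\pi \mathrm i\langle x,F\rangle}\bigr|^N\le e^{-N\,\mathbb E\sin^2(\pi\langle x,U\rangle)}\le\mathbb E\prod_{i\le\rho}e^{-\lambda\sin^2(\pi\langle x,U_i\rangle)}.$$
By Fourier inversion, the probability in the lemma is at most the integral of the left side. The $U_i$ form a nonsingular integer matrix, and such a matrix preserves Haar measure on the torus. The integral of the right side is therefore
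$$\Bigl(\int_{-1/2}^{1/2}e^{-\lambda\sin^2\pi t}\,dt\Bigr)^\rho\le\lambda^{-\rho/2},$$
where we used $|\sin\pi t|\ge2|t|$. ∎

*Proof of Theorem 1(b).* Rescale so that every node asks whether $S_D(f)\ge\theta$, where $f$ is integer-valued, $|f|\le q$, and $\theta$ is an integer. Merge instances on which all functions in the tree agree. The instance space is then finite.

Take $\gamma_1,C_1$ from Proposition B.3. Choose an integer $K\ge10$ so large that $\delta=1/K$ satisfies
$$2h(\delta)+3\delta\le\gamma_1/2.$$
Put $L_j=(qT)^{(12K)^j}$ for $0\le j\le K$. We require $\gamma\le\frac12(12K)^{-K}$, so that $L_K\le\sqrt N$.

**Step 1: a gap in the margins.** The *margin* of round $t$ is $|S_D(f_t)-\theta_t|$. In every run, one of the $K$ intervals $(L_j,L_{j+1}]$ contains at most $\delta T$ margins. At the cost of a factor $K$ in (2), we fix $j$ and consider only runs for which this holds. Put
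$$L=L_j,\qquad\alpha=L^{10K}/N,\qquad w=L^{11K}.$$
The *type* of a round is *narrow* if its margin is at most $L$, *wide* if its margin exceeds $L^{12K}$, and *middle* otherwise.

Call a narrow round $t$ *derived* if some
$$\tilde f_t\in\operatorname{span}\bigl(\{1\}\cup\{f_s:s<t,\ s\text{ narrow}\}\bigr)$$
satisfies $P_0(f_t\ne\tilde f_t)\le\alpha$. In that case, choose $\tilde f_t$ and its coefficients by a fixed rule that depends only on the earlier answers and types. Call the other narrow rounds *new*.

**Step 2: few rounds are new.** Let $\rho=\lceil\delta T/\ln L\rceil$, so that $\rho\le T\le L$. The functions of any $\rho$ new rounds satisfy the hypothesis of Lemma B.4: given a nontrivial combination, solve for the last function with a nonzero coefficient. Each of their sums takes one of $2L+1$ values around its threshold. Take a union bound over leaves, sets of rounds and values. The probability of at least $\rho$ new rounds is at most
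$$4^T(2L+1)^\rho\bigl(\rho/L^{10K}\bigr)^{\rho/2}\le4^TL^{-4K\rho}\le e^{-T}.\tag{3}$$

A *record* $\omega$ consists of a leaf $\ell$, a type for each round, and an integer offset $S_D(f_t)-\theta_t\in[-L,L]$ for each new round. From now on we consider only records with at most $\delta T$ middle rounds and fewer than $\rho$ new rounds. Since $(2L+1)^{\rho-1}\le e^{2\delta T}$, there are at most $6^Te^{2\delta T}\le e^{2T}$ of them.

**Step 3: separating rare instances from the rest.** Fix a record $\omega$. Let $H_\omega$ be the union of the sets $\{f_t\ne\tilde f_t\}$ over its derived rounds. Its mass is at most $T\alpha<1/2$.

For any pool $D'$, define a number $\widehat s_t(D')$ for each narrow round, recursively. In a new round it is $\theta_t$ plus the recorded offset. In a derived round with $\tilde f_t=\beta_0+\sum_s\beta_sf_s$, it is
$$\widehat s_t(D')=\beta_0N+\sum_s\beta_s\widehat s_s(D')+S_{D'}(f_t-\tilde f_t).\tag{4}$$
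Let $\mathcal A_\omega$ be the set of pools $D'$ for which $\mathbf 1\{\widehat s_t(D')\ge\theta_t\}$ equals the recorded answer in every narrow round. Membership depends only on the entries that lie in $H_\omega$. If a pool $D$ has record $\omega$, then $\widehat s_t(D)=S_D(f_t)$ by induction, so $D\in\mathcal A_\omega$.

Let $G$ be standard Gaussian in $L^2(P_0)$, and put
$$W(f)=NP_0f+\sqrt N\,\langle f-P_0f,G\rangle,\qquad v_\ell=g_\ell-P_0g_\ell.$$
Note that $|v_\ell|\le1$. Let $\mathcal G_\omega$ be the event that $\langle v_\ell,G\rangle>y_\ell$ and that the following *round constraints* hold:

- in each narrow round, $|W(f_t)-\theta_t|\le w/L$;
- in each wide round with a positive answer, $W(f_t)-\theta_t>wL$;
- in each wide round with a negative answer, $W(f_t)-\theta_t<-wL$.

We claim that
$$\mathbb P(\text{the record is }\omega,\ R>y_\ell+5)\le\mathbb P(\mathcal A_\omega)\,\mathbb P(\mathcal G_\omega)+3e^{-3T}.\tag{5}$$

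To prove this, take a pool $D'$ and an independent infinite i.i.d. sequence, whose first $N$ terms form a pool $D''$. Build $D$ from $D'$ as follows. Keep the entries in $H_\omega$, and replace the others, in order, by the successive terms of the sequence that lie outside $H_\omega$. Then $D\sim P_0^{\otimes N}$. If $D'$ and $D''$ have $n'$ and $n''$ entries in $H_\omega$, the multisets $D$ and $D''$ share at least $N-\max(n',n'')$ entries. By the Chernoff bound, $\max(n',n'')\le6TL^{10K}$ except with probability $2\cdot2^{-6T}$.

Apply (T2) to the sums over $D''$ of $f_1,\dots,f_T,g_\ell$. For large $T$, it couples $D''$ with $G$, independently of $D'$, so that all these sums are within $qT^5$ of their Gaussian versions, except with probability $e^{-3T}$. Outside the two exceptional events, each of the $T+1$ functions satisfies
$$|S_D(f)-W(f)|\le12qTL^{10K}+qT^5\le L^{10K+2}.$$
We also have
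$$L+L^{10K+2}\le w/L,\qquad L^{12K}-L^{10K+2}>wL,\qquad L^{10K+2}\le\sqrt N.$$
So, outside the exceptional events, the event on the left of (5) implies both $D'\in\mathcal A_\omega$ and $\mathcal G_\omega$. These two events are independent, which proves (5).

It remains to sum $\mathbb P(\mathcal A_\omega)\mathbb P(\mathcal G_\omega)$ over records. A union bound over the $3^T$ sequences of types would cost too much, so we show that types are mostly predictable.

**Step 4: predicting the types.** Discard records with $\mathbb P(\mathcal G_\omega)=0$. Let $\mathcal C_t$ be the convex set defined by the round constraints of rounds $1,\dots,t$. Given $G\in\mathcal C_{t-1}$, the variable $X=(W(f_t)-\theta_t)/w$ is log-concave, and its law is determined by the first $t-1$ rounds of the record.

*Predict* that round $t$ is narrow if $\mathbb P(|X|>1\mid\mathcal C_{t-1})\le1/2$, and wide otherwise. A *surprise* is a narrow or wide round whose type differs from the prediction.

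In a surprise, $\mathbb P(\mathcal C_t\mid\mathcal C_{t-1})\le2/L$. Indeed, if narrow was predicted, (T4) gives
$$\mathbb P(|X|>L\mid\mathcal C_{t-1})\le2^{-(L+1)/2}\le2/L.$$
If wide was predicted, (T4) gives
$$\mathbb P(|X|>1/L\mid\mathcal C_{t-1})\ge2^{-2/(L+1)}\ge1-2/L.$$
Since $L\ge T$ and $T$ is large, records with more than $\delta T$ surprises contribute at most
$$e^{2T}(2/L)^{\delta T}\le e^{-T}.\tag{6}$$

**Step 5: simulation from a hint.** The *hint* of each remaining record lists:

- its middle rounds and their answers;
- its surprise rounds;
- the offsets of its new rounds, in order, padded with zeros to length $\rho-1$.

The number of hints is at most
$$e^{2h(\delta)T}\,2^{\delta T}\,e^{2\delta T}\le e^{\gamma_1T/2}.$$

Fix a hint and a pool $D'$. The following Gaussian protocol builds a record one round at a time.

1. If the hint lists round $t$ as middle, use the listed answer.
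2. Otherwise compute the predicted type from the record so far, and switch it if the hint lists $t$ as a surprise.
3. If the resulting type is wide, ask whether $W(f_t)\ge\theta_t$, and use that answer.
4. If it is narrow, compute $\widehat s_t(D')$, from the next offset if the round is new and from (4) if it is derived. Use the answer $\mathbf 1\{\widehat s_t(D')\ge\theta_t\}$.

On reaching a leaf $\ell$, output $v_\ell$. If the offsets run out or $\mathcal C_{t-1}$ is null, stop and output $0$. Only instruction 3 asks a question about $G$, so at a leaf $\ell$ we have $Q/T\le p_\ell$.

Suppose that $\omega$ has the fixed hint, that $D'\in\mathcal A_\omega$, and that $\mathcal G_\omega$ occurs. By induction on $t$, the protocol builds exactly $\omega$. Consequently, as $\omega$ ranges over the records with this hint and with $D'\in\mathcal A_\omega$, the events $\mathcal G_\omega$ are disjoint. Since $\bar\psi$ is nondecreasing, each of them lies inside the event bounded in Proposition B.3. Averaging over $D'$ gives
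$$\sum_{\omega\text{ with this hint}}\mathbb P(\mathcal A_\omega)\,\mathbb P(\mathcal G_\omega)\le C_1e^{-\gamma_1T}.$$

Sum over hints. Then add (3), (6) and the error terms of (5), and account for the choice of $j$. We obtain
$$\mathbb P(R>y_\ell+5)\le K\bigl(5e^{-T}+C_1e^{-\gamma_1T/2}\bigr),$$
which is (2). ∎

### B.6 Noisy measurements: proof of Theorem 1(c)

Divide payoff differences by $B$, so that $|f|\le1$, and absorb the noise into the thresholds. On the scale of $S_D(f)$, the noise has density at most $T^{-6}$. Call a round *middle* if its margin is at most $T^5$, and *wide* otherwise. Given the pool and the earlier noise, a round is middle with probability at most $2/T$. With $\delta$ as above, more than $\delta T$ rounds are middle with probability at most $2^T(2/T)^{\delta T}\le e^{-T}$.

To bound the remaining event, condition on all the noise. This fixes the tree and leaves the law of $D$ unchanged. A record is now a leaf together with a set of at most $\delta T$ middle rounds, so there are at most $4^T$ records. Define $W$ and $v_\ell$ as before, in the finite-dimensional span of $1$ and the tree's functions. Let $\mathcal G_\omega$ be the event that $W$ gives the recorded answer in every wide round and that $\langle v_\ell,G\rangle>y_\ell$. By (T2) with $\lambda=T^5\le\sqrt N$,
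$$\mathbb P(\text{the record is }\omega,\ R>y_\ell+5)\le\mathbb P(\mathcal G_\omega)+e^{-3T}.$$

The hint consists of the middle rounds and their answers. For each hint, the protocol that puts the wide questions to $G$ builds $\omega$ on the event $\mathcal G_\omega$. As in Step 5, it follows that $\sum_\omega\mathbb P(\mathcal G_\omega)\le C_1e^{-\gamma_1T/2}$. This proves (2). ∎

### B.7 Lower bounds: proof of Theorem 2

Rescale payoffs to $[-1,1]$, so that $\sigma=1$.

*(a)* Pair the $2T$ configurations as $(2t-1,2t)$, and let $n_i$ count the pool entries in configuration $i$. The seed pays $+1$ on odd configurations and $-1$ on even ones. In round $t$, propose the incumbent with the two payoffs of pair $t$ exchanged. Every candidate has population score $0$. The proposal is promoted exactly when $n_{2t}>n_{2t-1}$, so
$$I=\frac1N\sum_{t\le T}|n_{2t-1}-n_{2t}|.$$
Each difference is a sum of $N$ i.i.d. centered variables whose variance and third absolute moment both equal $1/T$. By (T5),
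$$\mathbb E|n_{2t-1}-n_{2t}|\ge\sqrt{N/T}\,\bigl(\sqrt{2/\pi}-\sqrt{T/N}\bigr).$$
Summing over $t$ gives the bound on $\mathbb EI$. Changing one pool entry changes $I$ by at most $2/N$, so McDiarmid's inequality gives the tail bound.

*(b) Construction.* Let $P_0$ be uniform on $\{\pm1\}^T$, and let the seed pay $0$. Take $z,u,l$ from (1). Fix a small $\delta>0$ and put $\tau=(1-\delta)\sqrt{\psi(p)T}$. The proposer maintains a function $M_t$ on instances, starting from $M_0=0$.

In round $t<T$, let $E_t=\{x:|M_{t-1}(x)|<\tau\}$. If $P_0(E_t)<\delta$, the proposer *idles*: it resubmits the incumbent and sets $M_t=M_{t-1}$. Otherwise it puts
$$f_t(x)=\frac{x_t\,\mathbf 1_{E_t}(x)}{\sqrt{P_0(E_t)}}$$
and proposes the incumbent's payoff plus $\eta(f_t-z/\sqrt N)$. Here $\eta>0$ is so small that all these candidates have payoffs bounded by $1/N$. The proposal is promoted exactly when $S_D(f_t)/\sqrt N>z$. The proposer sets $M_t=M_{t-1}+\Delta_tf_t$, where $\Delta_t=u$ after a promotion and $\Delta_t=-l$ otherwise.

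In round $T$, it proposes $g=\operatorname{sign}M_{T-1}$. By induction every $M_t$ is an odd function, so $P_0g=0$.

*Gaussian limit.* Fix $T$ and let $N\to\infty$. The tree is finite, and its boundaries are null in the limit. By the central limit theorem, we may therefore replace $S_D(f)/\sqrt N$, for centered $f$, by $\langle f,G\rangle$ with $G$ standard Gaussian in $L^2(P_0)$.

The set $E_t$ depends only on $x_1,\dots,x_{t-1}$, so the $f_t$ are orthonormal along every path. Hence the successive values $\langle f_t,G\rangle$ are independent standard normals, and $M_t$ is the posterior mean of $G$. Until idling begins, the $\Delta_t$ are i.i.d. with second moment $\psi(p)$.

*Idling occurs.* The value $M_t(x)$ stops changing once its absolute value reaches $\tau$. Thus
$$\|M_t\|_\infty\le\tau+\max(u,l)/\sqrt\delta.$$
If the proposer never idles, then $\|M_{T-1}\|_2^2=\sum_{t<T}\Delta_t^2$. By the law of large numbers, such a sum is $(\psi(p)+o(1))T$, which contradicts the last display. So the proposer idles with probability tending to $1$ as $T\to\infty$. In that case
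$$\langle g,M_{T-1}\rangle=\|M_{T-1}\|_1\ge(1-\delta)\tau.$$

By Lemma B.2(i), with probability tending to $1$,
$$\langle g,G\rangle\ge(1-\delta)^2\sqrt{\psi(p)T}-T^{1/4}.$$
The incumbent scores at most $1/N$, so $g$ is then promoted. The law of large numbers also bounds the number of promotions by $pT+o(T)$. Choosing $\delta$ small completes the proof. ∎

### B.8 Proof of Corollary 3

In both regimes $T=o(N)$, and every grid contains $a$ and $b$. Theorem 2(a) therefore gives the lower bound.

If $2^T\le N^{1/64}$, the upper bound is the last statement of Theorem 1. Otherwise $T\to\infty$, and regime (b) eventually applies for each fixed $\varepsilon$. Hoeffding's inequality and a union bound over the $2^T$ leaves give $\mathbb ER^2=O(T)$. By Theorem 1 and Cauchy–Schwarz,
$$\mathbb ER\le\sqrt{(2/\pi+\varepsilon)T}+O\bigl(\sqrt{CTe^{-\gamma T}}\bigr).$$
Since $\varepsilon$ is arbitrary and $I=BR/(2\sqrt N)$, the corollary follows. ∎
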